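\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Federated Linear Contextual Bandits in Nearly Linear Time\\ with Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
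\maketitle

\begin{abstract}
Federated linear contextual bandits with $M$ agents, dimension $d$ and $T$ rounds admit regret $\tO(d\sqrt T)$, but the known asynchronous algorithms spend at least $d^2$ operations per round and send $\tO(M^2d^3)$ bits. Low-rank sketching lowers both costs and pays with a regret term that grows with the spectral tail of the data. We show that this payment is unnecessary, and we determine the communication cost in the high-dimensional regime $M\le d$. Our asynchronous algorithm has regret $\tO(d\sqrt T)$ with no assumption on the spectrum. On the computation side, it uses $\tO(d)$ amortized operations per arm once $T\ge Md^2$, which is nearly the cost of reading the input. On the communication side, it sends $\tO(d^2+M^2d)$ bits in the whole run. For $M\le\sqrt d$ this is the size of a single covariance matrix. We prove that both terms are necessary and, for $T\ge Md^4$, find the whole tradeoff up to logarithms. Below about $d^2$ bits the minimax regret is $\tT(d\sqrt{MT})$, as with no communication. For any larger budget $C$ it is $\tT(d\sqrt T(1+M\sqrt{d/C}))$. For a single agent with $K$ obliviously chosen arms per round, the same estimator gives regret $\tO(\sqrt{dT\log K})$ in time $\tO(KdT+d^3)$.
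\end{abstract}

\section{Introduction}
In a linear contextual bandit, a learner repeatedly picks a vector from a changing decision set in $\R^d$ and observes a noisy linear reward. The minimax regret over $T$ rounds is $\tT(d\sqrt T)$ \cite{Dani,OFUL}. In the federated version, the rounds are spread over $M$ agents connected to a server. Agents that learn alone incur regret $\tT(d\sqrt{MT})$. Agents that pool their data can recover the rate of a single learner \cite{Wang,LiWang,He}.

Pooling is expensive in high dimension. The standard algorithms are built on a $d\times d$ covariance matrix. Evaluating a confidence width takes $d^2$ operations, and each synchronization moves $d^2$ numbers. The asynchronous algorithm FedLinUCB \cite{He} synchronizes $\tO(M^2d)$ times.

Yang, Xie, Liu and Lian \cite{FSCLB} address both costs with FSCLB, which replaces each covariance matrix by a sketch of rank $l<d$. Their regret bound contains a quantity $\varepsilon_l$ that measures the part of the spectrum the sketch misses. For data spread evenly over all directions, $\varepsilon_l$ grows linearly in $T$ and the guarantee is lost. Single-agent sketching has the same weakness \cite{Wen}. This leaves two questions. Can optimal regret be reached on arbitrary data in much less than $d^2$ time per round? How many bits does optimal regret require?

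We answer both with one algorithm, Federated Relabeled Linear Bandits (FRLB), and with matching lower bounds. Table \ref{tab:main} compares the results with earlier work.

\medskip\noindent\textbf{Algorithmic framework.}

1) \textit{Reducing computation with a sampled Newton estimator.} The data are cut into blocks of small total leverage. Each block contributes its exact gradient to the estimate and one sampled row to the matrix. Only $\tO(d)$ blocks ever fill up, so matrix operations are rare. Sampling is unbiased, so no spectral tail enters the analysis.

2) \textit{Reducing communication with relabeling.} No agent receives the global covariance matrix. The server's predictions are used to replace the noisy rewards in each agent's own history. The new labels have total squared error $\tO(d)$ over all agents together. An exploration bonus that is quadratic in the confidence width lets an agent profit from this without knowing its own share of the error.

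\medskip\noindent\textbf{Theoretical analysis.} For $M\le d$, FRLB has regret $\tO(d\sqrt T)$ and sends $\tO(d^2+M^2d)$ bits. Its running time is nearly linear in the input, plus $\tO(Md^3)$ (Theorem \ref{thm:main}). For one agent we obtain the regret of OFUL in nearly linear time at every horizon, and that of SupLinUCB in nearly linear time once $T\ge d^2$ (Theorem \ref{thm:single}).

\medskip\noindent\textbf{Lower bounds.} Both terms of $d^2+M^2d$ are necessary, even with unlimited computation (Theorem \ref{thm:lower}). Varying one parameter of FRLB traces the optimal tradeoff between regret and bits (Corollary \ref{cor:curve}).

\begin{table}[ht]
\centering
\caption{Main results for $M\le d$ and $K$ arms per round, without logarithmic factors. The first two rows assume rank-one updates of inverses and determinants. The time of FRLB is amortized and assumes $T\ge Md^2$.}
\label{tab:main}
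\begin{tabular}{lcccc}
\toprule
Algorithm & Asynchronous & Regret & Time per round & Total bits\\
\midrule
DisLinUCB \cite{Wang} & no & $d\sqrt T$ & $Kd^2$ & $M^{3/2}d^3$\\
FedLinUCB \cite{He} & yes & $d\sqrt T$ & $Kd^2$ & $M^2d^3$\\
FSCLB \cite{FSCLB} & yes & $(\sqrt d+\sqrt{M\varepsilon_l})\sqrt{lT}$ & $l^2d+Kld$ & $lM^2d^2$\\
\midrule
FRLB (this paper) & yes & $d\sqrt T$ & $Kd$ & $d^2+M^2d$\\
Lower bound (this paper) & yes & $d\sqrt T$ & & $d^2+M^2d$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{Federated contextual linear bandits.} When the decision set is fixed \cite{Wang}, or is drawn from a known distribution \cite{Amani}, $\tO(Md)$ communication suffices. Amani et al.\ \cite{Amani} show that $\Omega(Md)$ bits are necessary. For arbitrary decision sets, the algorithms of \cite{Wang,LiWang,He} and the finite-arm algorithms of \cite{Fan} exchange full matrices, at a total cost at least cubic in $d$. He et al.\ \cite{He} prove that $\widetilde\Omega(M)$ communications are needed. We know of no published lower bound for this problem that is superlinear in $d$.

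\medskip\noindent\textbf{Sketch bandits.} Frequent Directions was brought to linear bandits in \cite{SOFUL} and refined in \cite{SCFD}. Wen et al.\ \cite{Wen} avoid linear regret by enlarging the sketch, which returns to quadratic cost when the spectrum is flat. Other recent methods rely on cluster structure \cite{Cluster,CBL}. Ash et al.\ \cite{Ash} approximate the confidence width with an ensemble of random regressors.

\medskip\noindent\textbf{Sources of our techniques.} Our estimator is a rarely updated form of the online Newton step \cite{ONS}. Online leverage sampling is due to \cite{CMP}. It was combined with Newton steps in \cite{CLV} and used for dynamic least squares in \cite{JPW}. Pairing an exact gradient with a sketched Hessian is the idea of \cite{PW}. Our width estimates follow the subsampling approach of \cite{CN} to adaptive queries. The quadratic bonus is the index of reward-biased maximum likelihood \cite{Hung}, and the finite-arm algorithm uses the layers of \cite{Auer,Chu}. In the lower bound, Lemma \ref{lem:ip} is a version of Vidick's second-moment proof \cite{Vidick} of the gap-Hamming bound \cite{CR}. Revealing one party's past and the other's future is a device from direct-sum theorems \cite{BBCR}.

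\section{Preliminaries}
\subsection{Notation and Definition}
We write $\|x\|_H^2=x^\top Hx$, and $\|\cdot\|$ for the Euclidean and operator norms. The notation $\tO(\cdot)$ hides powers of $\log T$ and, in running times, powers of the logarithm of the input size. Entropy $\Ent$ and mutual information $\MI$ are measured in nats. We assume that $T\ge\max\{M,d\}$ and that $T$ exceeds an absolute constant.

\subsection{Problem Setting}
\noindent\textbf{Federated contextual bandits.} In round $t$, the environment activates an agent $m_t\in[M]$ and shows it a finite set $D_t\subset\R^d$ of any size. The agent plays $x_t\in D_t$ and observes $r_t=\ip{x_t}{\theta^*}+\eta_t$.

\begin{assumption}
The vector $\theta^*$ and all arms have norm at most $1$. The noise $\eta_t$ is drawn afresh from a mean-zero $1$-sub-Gaussian law, which may depend on $t$ and $x_t$.
\end{assumption}

\begin{assumption}\label{ass:env}
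The environment may choose $(m_t,D_t)$ using $\theta^*$ and all earlier actions. It does not observe rewards, messages or coins.
\end{assumption}

An environment that fixes all pairs $(m_t,D_t)$ in advance is \emph{oblivious}. The regret is
\[
\mathrm{Regret}(T)=\E\sum_{t=1}^T\Big(\max_{x\in D_t}\ip{x}{\theta^*}-\ip{x_t}{\theta^*}\Big).
\]

\noindent\textbf{Communication model.} We use the fully asynchronous star network of \cite{He,FSCLB}. In round $t$, only $m_t$ and the server can talk, and they may exchange several messages. A message is a self-delimiting bit string that includes its sender and a time stamp, so that timing carries no free information. The cost $\mathrm{Com}(T)$ is the expected total length of all messages in both directions.

\medskip\noindent\textbf{Computation model.} We count the expected number of arithmetic operations and random draws over all parties. The input size is $N=d\sum_t|D_t|$.

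\section{Algorithm}
FRLB is built from one estimator, whose state is a positive definite matrix $H$ and a vector $w$. Throughout,
\[
c_0=2^{12},\qquad \epsilon=\frac1{400\ln T},\qquad \lambda=\frac{c_0}{\epsilon}.
\]

\subsection{Width Calculation}
We need estimates $\hl(x)$ that satisfy
\begin{equation}\label{eq:width}
\|x\|_{H^{-1}}^2\le\hl(x)\le c_0\|x\|_{H^{-1}}^2 .
\end{equation}
Each party draws, once, a standard Gaussian matrix $G$ with $d$ columns and $O(d+\log T)$ rows. It stores $H$ through a factor $F$ with $F^\top F=H^{-1}$, and it also stores $GF$. When $H$ changes to $H+vv^\top$, the factor changes to $(I+zz^\top)^{-1/2}F$, where $z=Fv$. This is a rank-one change, so $F$ and $GF$ are updated in $\tO(d^2)$ operations.

To evaluate a list of $K$ vectors, sample $O(\log(KT))$ rows of $GF$ afresh. For each $x$ in the list, let $a$ be the median absolute inner product of $x$ with these rows. Let $\hl(x)$ be $128a^2$ rounded up to a power of two, with $\hl(0)=0$. This takes $\tO(d)$ operations per vector.

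\begin{lemma}\label{lem:width}
With probability at least $1-T^{-6}$, the matrix $G$ has the following property. For every $H\preceq2T^3I$ and every list fixed before the rows are sampled, \eqref{eq:width} holds for the whole list with probability at least $1-T^{-6}$. This remains true if the sampled rows are rounded to multiples of $T^{-4}$.
\end{lemma}

The next lemmas assume that \eqref{eq:width} always holds. Appendix \ref{app:ideal} accounts for failures.

\subsection{Sampled Newton Estimator}
\begin{algorithm}[ht]
\caption{Sampled Newton estimator}
\label{alg:est}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $H\leftarrow\lambda I$, $w\leftarrow0$, and an empty block.
\STATE \textbf{Feed}$(x,r)$: Compute $\hl(x)$. If $\hl(x)<T^{-2}$, skip the row. Otherwise append it to the block.
\STATE \quad Let $L=\sum_i\hl(x_i)$, summed over the block. If $L\ge\epsilon$, call the block \emph{full} and run Close.
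\STATE \textbf{Close} (for a nonempty block):
\STATE \quad $g\leftarrow\sum_i(r_i-\ip{x_i}{w})x_i$ and $w\leftarrow w+H^{-1}g$.
\STATE \quad Draw one index $i$ with probability $\hl(x_i)/L$, and put $v=\sqrt{L/\hl(x_i)}\,x_i$.
\STATE \quad $H\leftarrow H+vv^\top$. Empty the block.
\end{algorithmic}
\end{algorithm}

Let $(H_n,w_n)$ be the state after $n$ blocks. For block $n$, let $B_n=\sum_ix_ix_i^\top$, and let $L_n$ and $v_n$ be as in Algorithm \ref{alg:est}. Since $\hl\le c_0/\lambda=\epsilon$, we have
\begin{equation}\label{eq:block}
\tr(H_{n-1}^{-1}B_n)\le L_n\le2\epsilon,\qquad
\frac{L_n}{c_0}\le\|v_n\|^2_{H_{n-1}^{-1}}\le L_n,\qquad
\E\,v_nv_n^\top=B_n,
\end{equation}
where the expectation is over the draw of the index.

\begin{lemma}\label{lem:count}
Suppose at most $T$ rows are fed. Then $H\preceq2T^3I$, and block $n$ raises $\ln\det H$ by at least $L_n/(2c_0)$. The sum of $\hl$ over all rows fed is $O(d\log T)$, and there are $O(d\log^2T)$ full blocks.
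\end{lemma}
\begin{proof}
The skipping rule gives $\|v_n\|^2\le T^2$, which bounds $H$. The increase of $\ln\det H$ is $\ln(1+\|v_n\|^2_{H_{n-1}^{-1}})\ge L_n/(2c_0)$. Hence $\sum_nL_n\le2c_0d\ln(2T^3)$. Skipped rows and the open block add at most $1/T+\epsilon$.
\end{proof}

We do not show that $H$ approximates the covariance matrix, and we do not need to. Instead we control the error in the norm of $H$ itself. Put
\[
\Psi_n=\|w_n-\theta^*\|_{H_n}^2,\qquad E_n=\|w_{n-1}-\theta^*\|_{B_n}^2 .
\]
Thus $E_n$ is the total squared prediction error on the rows of block $n$.

\begin{lemma}\label{lem:err}
Start counting blocks at a stopping time when the block is empty. Suppose the rows are chosen adaptively and
$r_i=\ip{x_i}{\theta^*}+\sigma\eta_i+\zeta_i$.
Here $\sigma\in\{0,1\}$, each $\eta_i$ is conditionally $1$-sub-Gaussian given the past, $x_i$ and $\hl(x_i)$, and each $\zeta_i$ is arbitrary but determined before its block is closed. Let
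\[
\Lambda_n=\Psi_0+\sum_i\zeta_i^2+\Big(1+\sigma\sum_{j\le n}L_j\Big)\ln T,
\]
where $i$ runs over the first $n$ blocks. With probability at least $1-T^{-5}$, every $n$ with $\Lambda_n\le T^2$ satisfies
\[
\Psi_n+\sum_{j\le n}E_j=O(\Lambda_n).
\]
\end{lemma}

\subsection{Relabeling on Server}
The server keeps one estimator for the whole run. Each agent keeps two. Its \emph{base} estimator is trained only on labels predicted by the server. Its \emph{working} estimator starts as a copy of the base and learns from raw rewards for one \emph{session}, which lasts $\kappa$ blocks. It is then discarded, together with the noise it has absorbed. An agent also restarts completely after each \emph{epoch} of $\lceil T/M\rceil$ of its own rounds. There are at most $2M$ epochs in all.

\begin{algorithm}[ht]
\caption{Federated Relabeled Linear Bandits: round $t$ at the active agent}
\label{alg:frlb}
\textbf{Parameters:} an integer $\kappa\in[d]$ and $\gamma=\sqrt{T(\kappa+d/M)\ln T/(Md)}$.
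\begin{algorithmic}[1]
\IF{this is the first round of an epoch}
\STATE Initialize the base estimator, copy it to the working estimator, and empty the deferred list.
\ENDIF
\STATE Using the working estimator, play $x_t\in\arg\max_{x\in D_t}\{\ip{x}{w}+\gamma\hl(x)\}$ and observe $r_t$.
\STATE Toss a fair coin. On heads, feed $(x_t,r_t)$ to the working estimator, reusing $\hl(x_t)$. On tails, append $(x_t,r_t)$ to the deferred list.
\IF{the working estimator has closed $\kappa$ blocks in this session}
\STATE Run Algorithm \ref{alg:server} to obtain a label $\hat r$ for each deferred action $x$.
\STATE Feed the pairs $(x,\hat r)$ to the base estimator, and run Close on it.
\STATE Start a new session: copy the base estimator to the working estimator.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Exchange with the server}
\label{alg:server}
\begin{algorithmic}[1]
\WHILE{the deferred list is nonempty}
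\STATE The server sends its $w$ and $O(\log T)$ freshly sampled rows of its $GF$.
\STATE The agent removes rows $(x,r)$ from the front of the list and labels each with $\hat r=\ip{x}{w}$. It forms a block from the original pairs $(x,r)$, as Feed would, until the block is full or the list is empty.
\STATE If the block is nonempty, the agent draws the index $i$ and uploads $g$, $x_i$, $\hl(x_i)$ and $L$. The server completes Close.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{remark}
Sessions reach the server in an order that depends on the rewards used inside them. This is the reason for the coin. A deferred reward influences nothing until Algorithm \ref{alg:server} reads it, so its noise is still fresh at that moment.
\end{remark}

\subsection{Computation and Communication}
In Algorithm \ref{alg:server}, the downloaded vectors and the deferred actions and rewards are rounded toward zero to multiples of $T^{-4}$. The uploaded numbers can then be sent exactly. Each number is written in a word of $O(\log T)$ bits and is clipped if it does not fit. One pass through the loop therefore costs $O(d\log^2T)$ bits.

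Evaluating an arm or feeding a row takes $\tO(d)$ operations, apart from Close. Closing a block, and initializing or copying an estimator, take $\tO(d^2)$ operations.

\section{Regret Analysis}
\begin{theorem}\label{thm:main}
For every $M$ and every $\kappa\in[d]$, FRLB runs in time $\tO(N+Md^3)$ and satisfies
\[
\mathrm{Regret}(T)=O\Big(\big(d\sqrt T+\sqrt{\kappa MdT}\big)\log^{3/2}T\Big),\qquad
\mathrm{Com}(T)=O\Big(\Big(d^2+\frac{Md^2}{\kappa}\Big)\log^4T\Big).
\]
For $M\le d$ and $\kappa=\lceil d/M\rceil$, the regret is $\tO(d\sqrt T)$ and the communication is $\tO(d^2+M^2d)$.
\end{theorem}

Since $N\ge dT$, the running time is $\tO(N)$ once $T\ge Md^2$. For one agent, more can be said.

\begin{theorem}\label{thm:single}
Let $M=1$.
\begin{enumerate}
\item[(a)] Regret $O(d\sqrt T\log^{3/2}T)$ is achievable in time $\tO(N)$, even if the environment observes past rewards.
\item[(b)] If the environment is oblivious and $|D_t|\le K$ for all $t$, then regret $O(\sqrt{dT\log(KT)}\,\log T)$ is achievable in time $\tO(N+d^3)$.
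\end{enumerate}
\end{theorem}

Part (a) is minimax optimal up to logarithms, and so is part (b) for polynomially many arms \cite{Dani,Chu}. The proofs are in the Appendix.

\section{Lower Bounds}
The following bounds allow shared randomness, unlimited memory and unlimited computation. They use oblivious instances with standard Gaussian noise and a known activation schedule.

\begin{theorem}\label{thm:lower}
There are absolute constants $c\in(0,1)$ and $d_0$ such that the following holds for $d\ge d_0$, $M\ge1$ and $T\ge Md^4$. Let a protocol satisfy $\mathrm{Com}(T)\le C$ on every instance.
\begin{enumerate}
\item[(a)] If $k\in[d]$ and $C\le cMd^2/k$, then some instance with at most $2^k$ arms per round has regret at least $c\sqrt{kMdT}$. This holds even if the server may talk to every agent in every round.
\item[(b)] If $C\le cd^2$, then some instance has regret at least $cd\sqrt{MT}$.
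\end{enumerate}
\end{theorem}

Both parts use a construction in which a fixed $\theta^*$ behaves like a sequence of unrelated Gaussian parameters, one for each phase. A phase uses up only a few coordinates of $\theta^*$, yet its parameter takes $\Omega(d)$ bits to convey. In (a), a typical agent needs that many bits in a typical phase. In (b), the agents act one after another, and each would have to be told about $\Omega(d/M)$ candidate parameters in advance.

\begin{corollary}\label{cor:curve}
Let $d\ge d_0$, $M\le d$ and $T\ge Md^4$. Let $\mathrm{Regret}^*(C)$ be the minimax regret of asynchronous protocols with $\mathrm{Com}(T)\le C$. For an absolute constant $c'$,
\[
\mathrm{Regret}^*(C)=
\begin{cases}
\tT\big(d\sqrt{MT}\big), & C\le cd^2,\\[2pt]
\tT\Big(d\sqrt T\,\big(1+M\sqrt{d/C}\big)\Big), & C\ge c'd^2\log^4T.
\end{cases}
\]
Moreover, for $1\le\rho<c\sqrt M$, regret $\rho\,d\sqrt T$ requires $\Omega(d^2+M^2d/\rho^2)$ bits.
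\end{corollary}
\begin{proof}
Without communication, run Theorem \ref{thm:single}(a) separately in each epoch. This gives regret $\tO(d\sqrt{MT})$, which matches Theorem \ref{thm:lower}(b).

In the second range, the upper bound is Theorem \ref{thm:main} with $\kappa=\lceil c'Md^2\log^4T/C\rceil$. The lower bound $\Omega(d\sqrt T)$ holds for every $C$, because one agent can simulate a whole protocol, and Theorem \ref{thm:lower}(b) applies with $M=1$ and $C=0$. If $C\le cM^2d$, then part (a) with $k=\lfloor cMd^2/C\rfloor\in[d]$ gives $\Omega(Md\sqrt{dT/C})$.

For the last claim, use (b), and use (a) with $k=\lfloor\rho^2d/(c^2M)\rfloor+1$.
\end{proof}

\section{Conclusion}
When the dimension is at least the number of agents, a single asynchronous algorithm is optimal up to logarithms in regret, communication and running time at all sufficiently long horizons, whatever the spectrum of the data. The communication cost of optimal regret is $\tT(d^2+M^2d)$.

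The results have limits. The federated upper bound uses Assumption \ref{ass:env}, and we have not extended it to environments that observe rewards. FRLB stores $d\times d$ matrices and buffered rows, and it uploads some sampled actions, so we make no claim about memory or privacy. Its constants are not optimized. The lower bounds assume $T\ge Md^4$ and use exponentially large decision sets, and the $d^2$ bound uses the silence of inactive agents.

\appendix
\section{Appendix}
\subsection{Technical Lemmas}
\begin{lemma}\label{lem:mart}
Let $\eta_i$ be conditionally $1$-sub-Gaussian, let $a_i$ be predictable, and let $X_i\in[0,b]$ be adapted with conditional means $\mu_i$. Fix $\rho>0$. Each of the following holds for all partial sums at once, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $2\sum\eta_ia_i\le\frac18\sum a_i^2+16\ln\frac1\delta$;
\item[(ii)] $(\sum\eta_ia_i)^2\le(\rho+\sum a_i^2)\big(\ln(1+\rho^{-1}\sum a_i^2)+2\ln\frac1\delta\big)$;
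\item[(iii)] $\sum X_i\le\frac43\sum\mu_i+2b\ln\frac1\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) is Theorem 1 of \cite{OFUL} in dimension one. Parts (i) and (iii) are Ville's inequality for the supermartingales $\exp\sum(\eta_ia_i/8-a_i^2/128)$ and $\exp\sum(X_i/(2b)-(\sqrt e-1)\mu_i/b)$.
\end{proof}

We also use the following standard facts \cite{Bhatia}. For positive definite $X$ and $U$,
\begin{equation}\label{eq:logdet}
\ln\det X\le\ln\det U+\tr\big(U^{-1}(X-U)\big).
\end{equation}
If $X$ is random, then $\E X^{-1}\succeq(\E X)^{-1}$. For an integer $p\ge1$, the map $X\mapsto\tr X^p$ is convex, and the Lieb--Thirring inequality gives $\tr(XU)^p\le\tr(X^pU^p)$.

\subsection{Proof of Lemma \ref{lem:width}}\label{app:ideal}
For a unit vector $z$, a Gaussian row $g$ satisfies $0.1\le|\ip gz|\le3$ with probability above $0.9$. Each such set of rows is a union of two slabs, so these sets form a class of VC dimension $O(d)$. By uniform convergence \cite{Ver}, $O(d+\log T)$ rows estimate all their probabilities within $0.1$, except with probability $T^{-6}$. Then, for every $z$, at least $80\%$ of the rows of $G$ satisfy the condition.

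Take $z=Fx/\|Fx\|$. By a Chernoff bound and a union bound over the list, every median lies in $[0.1,3]\cdot\|x\|_{H^{-1}}$, except with probability $T^{-6}$. Rounding changes a median by at most $\sqrt d\,T^{-4}\|x\|\le0.01\|x\|_{H^{-1}}$. Finally, $128\cdot0.09^2\ge1$ and $256\cdot3.01^2\le c_0$. \qed

\medskip\noindent\textbf{The ideal run.} We analyze the run in which every estimate that violates \eqref{eq:width} is replaced by $\|x\|^2_{H^{-1}}$ and no number is clipped. Our algorithms evaluate $O(T\log T)$ lists, so a replacement occurs with probability $O(T^{-4})$. Step 1 of Appendix \ref{app:main} gives the same bound for clipping. Outside these events, the real and ideal runs coincide. The real run always has regret at most $2T$, sends $\tO(dT)$ bits and takes time $\tO(N+d^2T)$. These events therefore do not affect the stated bounds.

\subsection{Proof of Lemma \ref{lem:err}}
Consider block $n$. Write $H=H_{n-1}$, $e=w_{n-1}-\theta^*$, $\xi_n=\sigma\sum_i\eta_ix_i$ and $z_n=\sum_i\zeta_i^2$. The new error is $e'=e+H^{-1}g_n$, where
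\[
g_n=-B_ne+\xi_n+\sum_i\zeta_ix_i .
\]
Cauchy--Schwarz gives $\|\sum_ib_ix_i\|^2_{H^{-1}}\le L_n\sum_ib_i^2$ for any reals $b_i$. Hence
\begin{equation}\label{eq:g}
\|g_n\|_{H^{-1}}^2\le6\epsilon(E_n+z_n)+3\|\xi_n\|_{H^{-1}}^2 .
\end{equation}
Let $a_n=\|e'\|_H^2$. Expanding the square and using $2\zeta y\le8\zeta^2+y^2/8$ gives
\begin{equation}\label{eq:a}
a_n\le\Psi_{n-1}-\tfrac{15}8E_n+8z_n+2\ip{\xi_n}{e}+\|g_n\|_{H^{-1}}^2 .
\end{equation}
Next, $\Psi_n=a_n+X_n$ with $X_n=\ip{v_n}{e'}^2$. The vector $e'$ is fixed before $v_n$ is drawn. By \eqref{eq:block}, we have $0\le X_n\le2\epsilon a_n$, and the conditional mean of $X_n$ is
\[
\|e'\|_{B_n}^2\le\tfrac98E_n+9\|H^{-1}g_n\|_{B_n}^2\le\tfrac98E_n+18\epsilon\|g_n\|_{H^{-1}}^2 .
\]

We apply Lemma \ref{lem:mart} with $\delta=T^{-8}$ in three ways.
\begin{itemize}
\item Part (i) bounds the sum of the terms $2\ip{\xi_j}{w_{j-1}-\theta^*}$ by $\frac18\sum_jE_j+128\ln T$.
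\item Part (ii), with $\rho=T^{-2}$, applies to each block and each coordinate of $H_{j-1}^{-1/2}\xi_j$. It gives $\|\xi_j\|^2_{H_{j-1}^{-1}}=O(\sigma(L_j+1/T)\log T)$.
\item Part (iii) applies to the variables $X_j\mathbf 1\{a_j\le R\}\in[0,2\epsilon R]$, for each power of two $R\in[1,T^3]$.
\end{itemize}
All these bounds hold together with probability at least $1-T^{-5}$. Let $R$ be such a power of two with $R\ge\max_{j<n}a_j$. Summing \eqref{eq:a} gives
\[
a_n\le\Psi_0+\sum_{j\le n}\Big(\big(-\tfrac{15}8+\tfrac18+\tfrac32\big)E_j+8z_j+2\|g_j\|^2_{H_{j-1}^{-1}}\Big)+128\ln T+32\epsilon R\ln T .
\]
Now use \eqref{eq:g}, $12\epsilon\le\frac18$ and $32\epsilon\ln T\le\frac14$. For an absolute constant $c_1$,
\[
a_n+\tfrac18\sum_{j\le n}E_j\le c_1\Lambda_n+\tfrac14R .
\]
Suppose inductively that $a_j\le2c_1\Lambda_j$ for all $j<n$. Since $\Lambda_j\le\Lambda_n\le T^2$, we may choose $R\in[2c_1\Lambda_n,4c_1\Lambda_n]$. The left side is then at most $2c_1\Lambda_n$, which closes the induction. Finally, $\Psi_n\le(1+2\epsilon)a_n$. \qed

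\subsection{Analysis of Communication and Computation}
\begin{lemma}\label{lem:blocks}
The expected number of blocks closed by all working estimators together is $O(Md\log^2T)$.
\end{lemma}
\begin{proof}
Fix a session and condition on the past at its start. Let $H_0$ be the base matrix at that time, and put $\Gamma(X)=\ln\det X-\ln\det H_0$. Let $U$ be $H_0$ plus the sum of $xx^\top$ over all actions of the session. Let $U'$ be defined in the same way from the deferred actions only. Let $H^{\rm work}$ be the final working matrix.

First, \eqref{eq:logdet} gives $\Gamma(H^{\rm work})\le\Gamma(U)+\sum_n\|v_n\|^2_{U^{-1}}$. The matrix $U_n=H_0+B_1+\dots+B_n\preceq U$ is known before $v_n$ is drawn. Therefore
\[
\E\sum_n\|v_n\|^2_{U^{-1}}\le\E\sum_n\tr(U_n^{-1}B_n)\le\E\,\Gamma(U),
\]
by \eqref{eq:logdet} again. So $\E\,\Gamma(H^{\rm work})\le2\,\E\,\Gamma(U)$.

Second, build $U$ and $U'$ round by round. The current $U'$ is dominated by the current $U$. An action therefore raises $\Gamma(U')$, if it is deferred, by at least as much as it raises $\Gamma(U)$. The coin is tossed after the action is chosen, so $\E\,\Gamma(U)\le2\,\E\,\Gamma(U')$.

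Third, suppose the session is completed. Condition on everything up to the moment when its deferred actions $x_1,x_2,\dots$ are fed to the base estimator. Let $H_{(i)}$ be the base matrix when $x_i$ is fed, and let $U'_i=H_0+\sum_{j<i}x_jx_j^\top$. Unbiased sampling gives $\E H_{(i)}\preceq U_i'$, and hence $\E H_{(i)}^{-1}\succeq(U_i')^{-1}$. Thus
\[
\Gamma(U')\le\sum_i\|x_i\|^2_{(U_i')^{-1}}\le\E\sum_i\hl(x_i),
\]
where the widths are those of the base estimator. By Lemma \ref{lem:count}, these widths sum to $O(d\log T)$ over an epoch. An epoch has at most one uncompleted session, and for it $\Gamma(U')\le d\ln(1+T)$.

Summing over at most $2M$ epochs gives $\E\sum\Gamma(H^{\rm work})=O(Md\log T)$. Every closed working block is full, so it contributes at least $\epsilon/(2c_0)$ to this sum.
\end{proof}

It follows that the expected number of completed sessions is $O(Md\log^2T/\kappa)$. Each pass through the loop of Algorithm \ref{alg:server} either closes a full block of the server or is the last pass of a session. By Lemma \ref{lem:count}, the expected number of passes is $O((d+Md/\kappa)\log^2T)$. Each costs $O(d\log^2T)$ bits, which proves the communication bound of Theorem \ref{thm:main}.

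A base estimator closes $O(d\log^2T)$ full blocks per epoch and at most one further block per session. So all estimators together perform $\tO(Md)$ closings, copies and initializations in expectation, each at cost $\tO(d^2)$. All other work costs $\tO(d)$ per arm. The total time is $\tO(N+Md^3)$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
It remains to bound the regret.

\medskip\noindent\textbf{Step 1: the labels.} By Assumption \ref{ass:env}, a deferred reward affects nothing before Algorithm \ref{alg:server} reads it. We may therefore draw its noise at that moment, without changing the law of the run. In this order, the server's rows satisfy the hypothesis of Lemma \ref{lem:err} with $\sigma=1$.

To account for rounding, let $\tilde x,\tilde r,\tilde w$ be the rounded values. The server performs an exact update on the row $\tilde x$ with label
\[
\tilde r+\ip{\tilde x}{w-\tilde w}=\ip{\tilde x}{\theta^*}+\eta+\zeta,\qquad|\zeta|\le3/T .
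\]
Since $\Psi_0\le\lambda$, Lemma \ref{lem:count} gives $\Lambda_n=O(d\log^2T)$. So, with probability at least $1-T^{-5}$, both $\Psi_n$ and $\sum_jE_j$ stay $O(d\log^2T)$. A skipped row has squared prediction error at most $T^{-2}\Psi_n$, and rounding changes a prediction error by at most $2/T$.

For an epoch $a$, let $\mathrm{Err}_a$ be the sum of $(\hat r-\ip x{\theta^*})^2$ over its relabeled rows. We have shown that
\begin{equation}\label{eq:Err}
\sum_a\mathrm{Err}_a=O(d\log^2T).
\end{equation}
On the same event, the server has $\|w\|\le T$. The rewards and the rows of $G$ also have norm at most $T$, except with probability $T^{-5}$. All transmitted numbers are then polynomially bounded, so none is clipped.

\medskip\noindent\textbf{Step 2: the agents.} Apply Lemma \ref{lem:err} to the base estimator of epoch $a$, with $\sigma=0$ and with the label errors as the $\zeta_i$. Throughout the epoch, this estimator has $\Psi=O(\mathrm{Err}_a+\log T)$.

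Now apply the lemma to each working estimator from the start of its session, with $\sigma=1$ and $\zeta_i=0$. Here $\sum_jL_j\le2\epsilon\kappa$. Hence the state used in any round $t$ of epoch $a$ satisfies
\begin{equation}\label{eq:Psi}
\Psi^{(t)}:=\|w-\theta^*\|_H^2=O(\mathrm{Err}_a+\kappa+\log T).
\end{equation}
By a union bound, \eqref{eq:Err} and \eqref{eq:Psi} hold with probability $1-O(T^{-4})$. An epoch has at most $2T/M$ rounds, so on this event
\[
\sum_t\Psi^{(t)}=O\big(T(\kappa+d/M)\log^2T\big).
\]

\medskip\noindent\textbf{Step 3: the regret.} For every arm $x$,
\[
|\ip x{w-\theta^*}|\le\|x\|_{H^{-1}}\sqrt{\Psi^{(t)}}\le\gamma\hl(x)+\frac{\Psi^{(t)}}{4\gamma}.
\]
Apply this to the best arm and to $x_t$. By the choice of $x_t$,
\begin{equation}\label{eq:round}
\max_{x\in D_t}\ip x{\theta^*}-\ip{x_t}{\theta^*}\le2\gamma\hl(x_t)+\frac{\Psi^{(t)}}{2\gamma}.
\end{equation}
The coin is fair, so $\E\sum_t\hl(x_t)$ is twice the expected sum over the rows fed to working estimators. A closed block contributes at most $2\epsilon$ to that sum. Each epoch leaves at most one block open, and skipped rows contribute at most $1/T$. Lemma \ref{lem:blocks} gives $\E\sum_t\hl(x_t)=O(Md\log T)$. Therefore
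\[
\mathrm{Regret}(T)=O\Big(\gamma Md\log T+\frac{T(\kappa+d/M)\log^2T}{\gamma}\Big),
\]
and the choice of $\gamma$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:single}}
\textbf{Part (a).} If $T\le d^2$, play arbitrarily, since $2T\le2d\sqrt T$. Otherwise feed every round to one estimator and maximize $\ip xw+\gamma\hl(x)$, with $\gamma=\sqrt{T\ln T}$. Lemma \ref{lem:err} allows rows that depend on past rewards, and it gives $\Psi=O(d\log^2T)$ at all times. Lemma \ref{lem:count} and \eqref{eq:round} give the regret. The time is $\tO(N+d^3)=\tO(N)$.

\medskip\noindent\textbf{Part (b).} Here we need a bound on the error in each fixed direction. For one estimator, define $\Sigma_0=I/\lambda$ and
\[
\Sigma_n=(I-H_{n-1}^{-1}B_n)\Sigma_{n-1}(I-B_nH_{n-1}^{-1})+H_{n-1}^{-1}B_nH_{n-1}^{-1}.
\]

\begin{lemma}\label{lem:cov}
For adaptively chosen rows, with probability at least $1-2T^{-6}$, we have $\Sigma_n\preceq12H_n^{-1}$ for all $n$.
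\end{lemma}
\begin{proof}
Let $p=\lceil8\ln T\rceil$, so that $40p\epsilon\le1$, and put $\varphi_n=\tr(H_n\Sigma_n)^p$. Fix a block and change basis so that $H_{n-1}=I$. This does not change $\varphi$. Drop the subscripts on $B$ and $v$. Then $\tr B\le2\epsilon$ and $\|v\|^2\le2\epsilon$. Put
\[
S=\Sigma_{n-1}+(I-B)^{-2}B,\qquad I+Y=(I-B)(I+vv^\top)(I-B).
\]
Then $\Sigma_n=(I-B)S(I-B)$, and Lieb--Thirring gives $\varphi_n\le\tr((I+Y)^pS^p)$.

With $u=(I-B)v$, we have $Y=uu^\top-(2B-B^2)$, so $\|Y\|\le4\epsilon\le1/p$. Taking expectations over $v$,
\[
\E Y=(I-B)^2(I+B)-I\preceq-B,\qquad
\E Y^2\preceq2\,\E(uu^\top)^2+8B^2\preceq20\epsilon B .
\]
Since $(1+y)^p\le1+py+p^2y^2$ for $|y|\le1/p$, it follows that $\E(I+Y)^p\preceq I-\frac p2B$.

Convexity and $S-\Sigma_{n-1}\preceq2B$ give $\tr S^p\le\varphi_{n-1}+2p\tr(BS^{p-1})$. Also $y^{p-1}(2-y/2)\le2\cdot4^{p-1}$ for $y\ge0$. Therefore
\[
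\E\varphi_n\le\varphi_{n-1}+p\tr\big(BS^{p-1}(2I-S/2)\big)\le\varphi_{n-1}+4^p .
\]
Unconditionally, $\E\varphi_n\le d+T4^p$. Markov's inequality gives $\Pr(\varphi_n>12^p)\le2T3^{-p}\le2T^{-7}$. Take a union bound over $n\le T$.
\end{proof}

Unrolling the update gives $w_n-\theta^*=-Q\theta^*+\sum_i\eta_if_i$, where $\Sigma_n=QQ^\top/\lambda+\sum_if_if_i^\top$. The matrix $Q$ and the vectors $f_i$ depend only on the actions fed and on the estimator's coins. Suppose that, given these and an arm $x$, the $\eta_i$ are independent and $1$-sub-Gaussian. Then, with probability at least $1-1/(KT^3)$,
\begin{equation}\label{eq:point}
|\ip x{w_n-\theta^*}|\le\beta_0\|x\|_{\Sigma_n},\qquad\beta_0=\sqrt\lambda+\sqrt{2\ln(2KT^3)}.
\end{equation}
On the event of Lemma \ref{lem:cov}, the right side is at most $\beta\,\hl(x)^{1/2}$, where $\beta=\sqrt{12}\,\beta_0$.

The algorithm keeps one estimator for each layer $h=1,\dots,\lceil\log_2T\rceil$. In each round it starts with the candidate set $D_t$ and visits the layers in order.
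\begin{itemize}
\item If some candidate has $\beta\,\hl(x)^{1/2}>2^{-h}$ in layer $h$, it plays that candidate and feeds the result to layer $h$ only.
\item Otherwise it keeps the candidates whose estimated reward is within $2^{1-h}$ of the largest, and moves to the next layer.
\end{itemize}
After the last layer, it plays any remaining candidate.

Give each pair of a round and a layer its own coins and its own noise seed. Generate $\eta_t$ from the seed of the layer where round $t$ stops. Condition on all coins and on the seeds of the layers below $h$. Widths and row sampling do not use rewards, and the environment is oblivious. So the actions fed to layer $h$, and the candidates shown to it, are now fixed, while its noise variables are independent. Hence \eqref{eq:point} applies. With probability $1-O(1/T)$, every estimate used is within $\beta\,\hl(x)^{1/2}$ of the truth.

On this event the best arm is never removed, and every candidate that reaches layer $h$ has gap at most $8\cdot2^{-h}$. A round that stops in some layer has regret at most $8\beta\,\hl(x_t)^{1/2}$. A round that passes all layers has regret at most $4/T$. By Lemma \ref{lem:count}, the widths of the rows fed to all layers sum to $O(d\log^2T)$. Cauchy--Schwarz gives regret $O(\beta\sqrt{dT}\log T)$, and $\beta=O(\sqrt{\log(KT)})$. Each layer takes time $\tO(N+d^3)$. \qed

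\subsection{Hard Instances}
Let $n=\lfloor(d-1)/2\rfloor$. An instance has integer parameters $P\ge1$, $q\ge2$, $k\le n$ and $\tau$, with
\begin{equation}\label{eq:param}
qP\le n,\qquad\tau\ge n^2kP .
\end{equation}
Put $\Delta=1/(32\sqrt\tau)$. Draw independent standard Gaussian matrices $W_1,\dots,W_P\in\R^{n\times q}$ and independent uniform indices $y_1,\dots,y_P\in[q]$. Let $\mathsf e_y$ denote the standard basis of $\R^q$. Put $b_j=W_j\mathsf e_{y_j}$ and $u_j=\sum_{h<j}b_h$. For $z\in\R^n$, define
\begin{align*}
\theta^*&=(11nP)^{-1/2}\big(u_{P+1},\ \mathsf e_{y_1},\dots,\mathsf e_{y_P},\ \sqrt P\big),\\
\phi_j(z)&=\Delta(11nP)^{1/2}\big(z,\ \underbrace{0,\dots,0}_{j\text{ blocks}},\ -W_{j+1}^\top z,\dots,-W_P^\top z,\ -\ip{u_j}z/\sqrt P\big),
\end{align*}
both padded with zeros to dimension $d$. The terms with $h\ne j$ cancel, so
\[
\ip{\phi_j(z)}{\theta^*}=\Delta\ip z{b_j}.
\]

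The game has $P$ phases. An agent that is active in phase $j$ is assigned a matrix $A\in\R^{k\times n}$ with orthonormal rows. It plays $\tau$ rounds on the decision set $\{\phi_j(A^\top s):s\in\{\pm1\}^k\}$. Let $\mu=Ab_j$, and let $\bar s$ be the average of the sign vectors it plays. Its regret in this phase is
\begin{equation}\label{eq:reg}
\Delta\tau\sum_{i=1}^k\big(|\mu_i|-\bar s_i\mu_i\big),
\end{equation}
and every term is nonnegative. Leftover rounds come last and have decision set $\{0\}$.

Let $W=(W_1,\dots,W_P)$ and $\cG=\{\|W\|\le3\sqrt n\}$. The standard bound on Gaussian matrices \cite{Ver} gives $\Pr(\cG^c)\le e^{-\Omega(n)}$. On $\cG$ we have $\|u_j\|^2\le9nP$. Hence $\|\theta^*\|\le1$ and, by \eqref{eq:param},
\[
\|\phi_j(A^\top s)\|^2\le11nP\Delta^2\,k(1+18n)\le1 .
\]
So the instance is legal on $\cG$. Extend the protocol arbitrarily to illegal inputs. It suffices to bound from below the expectation of the regret times $\mathbf 1_{\cG}$.

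Let $\omega_0$ collect all coins of the protocol. Let $\omega_j$ collect the noise variables and the matrices $A$ of phase $j$. The sequence $\omega$ is independent of $(W,y)$. Everything that happens through phase $j$ is a function of $(W,y_{\le j},\omega_{\le j})$.

The first lemma says that, on average over the phases, earlier messages reveal little about $b_j$.

\begin{lemma}\label{lem:adv}
Let $\Pi_j$ be a finitely valued function of $(W,y_{\le j},\omega_{\le j})$. Let $R_j$ be a matrix with $n$ columns that is determined by $\omega_j$. Define
\[
\cZ_j=\big(\omega_{<j},\,y_{<j},\,b_{<j},\,(R_hW_{>h})_{h<j}\big),\qquad
J_j=\MI(b_j;\Pi_{<j}\mid\cZ_j,y_j,W_{>j}).
\]
Then $\sum_{j\le P}J_j\le\Ent(\Pi_{\le P})/(q-1)$.
\end{lemma}
\begin{proof}
Let $\Phi_j=\MI(W_{\ge j};\Pi_{<j}\mid\cZ_j)$ and $\Phi_j'=\MI(W_{>j};\Pi_{<j}\mid\cZ_j)$. Then $\Phi_1=\Phi_{P+1}=0$.

The variable $\cZ_j$ reveals only a separate linear image of each column of $W_{\ge j}$. So these columns are independent given $\cZ_j$. The information about independent columns is at least the sum of the information about each. Also, $y_j$ is uniform and independent of $(W,\cZ_j,\Pi_{<j})$. Hence
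\[
\Phi_j\ge\Phi_j'+\sum_{y\in[q]}\MI(W_j\mathsf e_y;\Pi_{<j}\mid\cZ_j,W_{>j})=\Phi_j'+qJ_j .
\]
On the other hand,
\begin{align*}
\Phi_{j+1}&\le\Ent(\Pi_j\mid\Pi_{<j})+\MI(W_{>j};\Pi_{<j}\mid\cZ_{j+1})\\
&\le\Ent(\Pi_j\mid\Pi_{<j})+\MI(W_{>j},y_j,b_j,\omega_j;\Pi_{<j}\mid\cZ_j)\\
&=\Ent(\Pi_j\mid\Pi_{<j})+\Phi_j'+J_j .
\end{align*}
The last step uses that $\omega_j$ is independent of $(W,y)$ given $\omega_{<j}$. Thus $(q-1)J_j\le\Phi_j-\Phi_{j+1}+\Ent(\Pi_j\mid\Pi_{<j})$. Sum over $j$.
\end{proof}

Gaussians maximize entropy for a given covariance. So a law $\pi$ on $\R^f$, with mean $\bar b$ and covariance eigenvalues $\lambda_i$, satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\pi\,\|\,N(0,I)\big)\ge\tfrac12\|\bar b\|^2+\tfrac12\sum_i(\lambda_i-1-\ln\lambda_i)\ge\tfrac12\|\bar b\|^2+\tfrac14\sum_i(1-\lambda_i)_+^2 .
\end{equation}

\begin{lemma}\label{lem:ip}
Let $a$ be uniform on the unit sphere of $\R^f$, and let $b\sim N(0,I_f)$ be independent of $a$. Suppose $a$ and $b$ are also independent given $\Pi$. Then
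\[
\E\big(\E[\ip ab\mid a,\Pi]\big)^2\le2\sqrt{\MI(a;\Pi)/f}+2\sqrt{\MI(b;\Pi)/f}.
\]
\end{lemma}
\begin{proof}
Let $S=f\,\E[aa^\top\mid\Pi]$ and $\Sigma=\mathrm{Cov}(b\mid\Pi)$. Put $U=(I-S)_+$ and $V=(I-\Sigma)_+$. By \eqref{eq:kl} and Cauchy--Schwarz, $\E\tr V\le2\sqrt{f\,\MI(b;\Pi)}$.

Multiplying $a$ by an independent $\chi_f$ variable gives a standard Gaussian vector. Its second moment given $\Pi$ is $S$, which dominates its covariance. So likewise $\E\tr U\le2\sqrt{f\,\MI(a;\Pi)}$.

We have $S\succeq I-U\succeq0$ and $\Sigma\succeq I-V\succeq0$. Conditional independence now gives
\[
\E\,\mathrm{Var}(\ip ab\mid a,\Pi)=\frac{\E\tr(S\Sigma)}f\ge1-\frac{\E\tr U+\E\tr V}f .
\]
Subtract this from $\E\ip ab^2=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(a)}
We may assume $k\le n/2$, since replacing $k$ by $\min\{k,\lfloor n/2\rfloor\}$ changes only constants. Take $q=2$, $P=\lfloor n/(2k)\rfloor$ and $\tau=\lfloor T/(MP)\rfloor$. Then \eqref{eq:param} holds. Every agent is active in every phase. For each agent $m$, independently draw a uniformly random list of $kP$ orthonormal vectors in $\R^n$, and split it into matrices $A_1^m,\dots,A_P^m$.

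Fix an agent $m$, a phase $j$ and a coordinate $i\in[k]$. Let $a$ be row $i$ of $A_j^m$, and let $A_-$ consist of the other rows. Thus $\mu_i=\ip a{b_j}\sim N(0,1)$. Let $\nu>0$ be a small absolute constant.

\medskip\noindent\textbf{Step 1: capping the link.} Modify the protocol on the link between $m$ and the server. Each end withholds any message that would bring its own total above $\nu nP$ bits. Let $\Pi_h$ be the transcript of this link in phase $h$. For large $n$, we have $\Ent(\Pi_{\le P})\le2\nu nP$. Lemma \ref{lem:adv} with $R_h=A_h^m$ gives
\begin{equation}\label{eq:J}
\frac1P\sum_hJ_h\le2\nu n .
\end{equation}
Now add a second cap, of $\nu n$ bits for each end, within phase $j$ alone. This does not change $\Pi_{<j}$. It ensures that $\Ent(\Pi_j)\le2\nu n$ under any input distribution.

\medskip\noindent\textbf{Step 2: removing one coordinate from the rewards.} Let $\Pr_0$ be the law of the capped run when the term $\Delta s_i\mu_i$ is deleted from the rewards of agent $m$ in phase $j$. Let $\cD$ consist of $\cZ_j$, $y_j$, $W_{>j}$, $A_-b_j$, and all of $\omega_j$ except $a$. Let $\mathcal V$ be the orthogonal complement of the rows of $A^m_{<j}$ and $A_-$. Its dimension is at least $n/2$.

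Given $\cD$, the row $a$ is uniform on the unit sphere of $\mathcal V$ and is independent of $W_{\le j}$. The projection of $b_j$ on $\mathcal V$ is standard Gaussian.

Under $\Pr_0$, through phase $j$, the decision sets of agent $m$ and the rewards of all its arms are functions of $(\cD,a)$. Those of all other agents are functions of $(\cD,W_{\le j})$. Given $\cD$, the link therefore carries a deterministic two-party protocol on the independent inputs $a$ and $W_{\le j}$. The inputs that produce a given transcript form a product set. So $a$ and $b_j$ are independent given $(\cD,\Pi_{\le j})$.

The earlier transcript $\Pi_{<j}$ is a function of $(\cD,W_{\le j})$. Hence $\MI(a;\Pi_{\le j}\mid\cD)\le2\nu n$. Moreover,
\[
\MI(b_j;\Pi_{\le j}\mid\cD)\le\MI(b_j,\omega_j;\Pi_{<j}\mid\cZ_j,y_j,W_{>j})+\Ent(\Pi_j)\le J_j+2\nu n .
\]
The number $\bar s_i\in[-1,1]$ is a function of $(\cD,a,\Pi_{\le j})$. Apply Lemma \ref{lem:ip} in $\mathcal V$, conditionally on $\cD$, and then Jensen's inequality:
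\[
\E_0[\bar s_i\mu_i]\le2\Big(\frac{2(J_j+2\nu n)}n\Big)^{1/4}.
\]

From now on, let $(m,j,i)$ be uniformly random. By \eqref{eq:J} and concavity, $\E_0[\bar s_i\mu_i]\le2(8\nu)^{1/4}\le0.04$ for small $\nu$. The variable $X=|\mu_i|-\bar s_i\mu_i$ then has $\E_0X\ge\sqrt{2/\pi}-0.04\ge\frac34$ and $\E_0X^2\le4$. Cauchy--Schwarz gives $\Pr_0(X\ge\frac14)\ge\frac1{16}$.

\medskip\noindent\textbf{Step 3: returning to the original run.} Restoring the deleted term shifts each of $\tau$ Gaussian rewards by $\pm\Delta\mu_i$. The divergence between the two laws is $\tau\Delta^2\,\E\mu_i^2/2=1/2048$. By Pinsker's inequality, probabilities change by at most $\frac1{64}$.

The capped and original runs agree unless the original run exceeds a cap. By Markov's inequality, the probability that $\cG$ holds and a cap is exceeded is at most $2C/(\nu nPM)$. This is at most $\frac1{64}$ when $c$ is small. Also $\Pr(\cG^c)\le\frac1{64}$. So in the original run, $\Pr(X\ge\frac14,\ \cG)\ge\frac1{64}$. By \eqref{eq:reg}, some legal instance has regret at least
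\[
\frac{\Delta\tau\,MPk}{256}=\Omega\big(k\sqrt{MPT}\big)=\Omega\big(\sqrt{kMdT}\big).
\]
This proves part (a). \qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}
If $M>n/2$, the claim follows from part (a) with $k=d$, after decreasing $c$. Otherwise take $P=M$, $q=\lfloor n/M\rfloor$, $k=n$ and $\tau=\lfloor T/M\rfloor$. Then \eqref{eq:param} holds, and $q-1\ge n/(3M)$. Only agent $j$ is active in phase $j$, and its matrix is $A=I$.

Let $\nu=1/192$. Make the server discard any message, incoming or outgoing, that would bring the retained transcript above $\nu n^2$ bits. Let $\Pi_j$ be the transcript retained in phase $j$. Lemma \ref{lem:adv} with $R_j=0$ gives $\frac1M\sum_jJ_j\le3\nu n=n/64$.

Fix $j$. Let $\cF_t$ be generated by $\cZ_j$, $y_j$, $W_{>j}$, $\Pi_{<j}$ and the first $t$ rewards of phase $j$. Agent $j$ has no earlier history, the other agents are silent, and the server knows only the coins and the transcript. So the sign vector $s_t$ played in round $t$ of the phase is $\cF_{t-1}$-measurable. Since $b_j$ is independent of $(\cZ_j,y_j,W_{>j})$, we have $\MI(b_j;\cF_0)=J_j$.

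Let $\Sigma_t=\mathrm{Cov}(b_j\mid\cF_t)$ and $\alpha_t=\Delta^2s_t^\top\Sigma_{t-1}s_t$. Given $\cF_{t-1}$, the next reward has variance $1+\alpha_t$. The Gaussian channel bound gives
\[
\MI(b_j;\cF_\tau)\le J_j+\tfrac12\sum_{t\le\tau}\E\ln(1+\alpha_t).
\]
The conditional mean is at least as accurate as the best affine estimate from the new reward. Since $\alpha_t\le\Delta^2\sqrt n\,\|\Sigma_{t-1}s_t\|$,
\[
\E\tr\Sigma_{t-1}-\E\tr\Sigma_t\ge\E\frac{\Delta^2\|\Sigma_{t-1}s_t\|^2}{1+\alpha_t}\ge\frac1{\Delta^2n}\,\E\frac{\alpha_t^2}{1+\alpha_t}.
\]
As $\E\tr\Sigma_0\le n$, summing gives $\sum_t\E[\alpha_t^2/(1+\alpha_t)]\le\Delta^2n^2$. Now use $\ln(1+\alpha)\le\alpha/\sqrt{1+\alpha}$ and Cauchy--Schwarz:
\[
\MI(b_j;\cF_\tau)\le J_j+\tfrac12\Delta n\sqrt\tau=J_j+\frac n{64}.
\]

By \eqref{eq:kl}, $\E\|\E[b_j\mid\cF_\tau]\|^2\le2\,\MI(b_j;\cF_\tau)$. The average $\bar s$ is $\cF_\tau$-measurable and has norm at most $\sqrt n$. So, for uniformly random $j$,
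\[
\E\ip{\bar s}{b_j}\le\sqrt{2n\cdot n/32}=n/4 .
\]
The variable $X=\|b_j\|_1-\ip{\bar s}{b_j}$ therefore has $\E X\ge0.54n$, and $\E X^2\le4n^2$.

The event that $\cG$ fails or some message is discarded has probability at most $\Pr(\cG^c)+C/(\nu n^2)$. This is at most $1/100$ for small $c$ and large $d$. By Cauchy--Schwarz, the event contributes at most $0.2n$ to $\E X$. Outside it, the run is that of the original protocol on a legal instance. By \eqref{eq:reg}, some legal instance has regret at least $M\Delta\tau\,n/3=\Omega(d\sqrt{MT})$. \qed

\end{document}
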